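# RC-GT: Random-Committee Gradient Tracking with Near-Optimal Noise-Free Rates on Every Oblivious Asynchronous Lossy Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a sum of $n$ local functions, the $i$-th being $L_i$-smooth, over a directed network. Nodes wake up at arbitrary times, and packets may be delayed, reordered or lost without notice. The schedule of these events is unknown and obeys no delay bound, but it is *oblivious*, that is, independent of the algorithm's random choices. We attach to each schedule two combinatorial clocks, $\Gamma$ and $\Lambda$. For exact gradients and zero-respecting algorithms in high dimension, they determine the best rate *on that schedule* up to a factor $O(\ell^4)$. Here $\ell=\lceil\log_2(\sum_iL_i/\min_iL_i)\rceil$, which is $\lceil\log_2n\rceil$ for equal constants.

For convex local functions with a strongly convex sum, no such algorithm beats the relative error $e^{-32\Gamma}$, even if it knows the schedule and sends unlimited packets. Random-Committee Gradient Tracking (RC-GT) attains $e^{-\Omega(\Gamma/\ell^4)}$ with constant probability, up to a constant prefactor and an arbitrarily small rounding error. It knows nothing about the schedule, and its packets hold $O(\ell)$ vectors and $O(n\ell)$ short integers. For non-convex functions, the optimal squared gradient norm is proportional to $1/\Lambda$, within the same factor and after a start-up period, using packets of $O(n+\ell)$ vectors.

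## I. Introduction

Training a model on data spread over $n\ge2$ nodes leads to the problem

$$\min_{x\in\mathbb R^p}F(x)\triangleq\sum_{i=1}^nf_i(x),\tag{1}$$

where only node $i$ can evaluate gradients of $f_i$. In practice the local data differ, some nodes are slow, links are one-way, and packets disappear.

R-FAST, by Zhu, Tian, Huang, Xu and He [1], addresses all four difficulties. Its guarantee assumes that every node wakes up once in $T$ iterations and that every link delivers within $D$ iterations. The rate involves $\bar m^{(2n-1)T+nD}$, where $\bar m<1$ bounds the mixing weights from below. The experiments in [1] suggest something stronger, since a straggler hardly affects the training time. No bound in terms of $T$ and $D$ can explain this, because these parameters describe the worst node and the worst link at their worst moments.

We therefore ask two questions. *Given the wake-ups and deliveries that actually occur, how fast can (1) be solved? Can one algorithm reach that speed without knowing them?* Our contributions are as follows.

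1) **A lower bound for every schedule.** We cut time into intervals during which one group of nodes cannot reach another, and charge each interval according to the smoothness held by the lighter group. The cheapest such partition defines a clock. It limits the progress of every zero-respecting algorithm (Theorems 2 and 3).

2) **One algorithm that matches it.** For convex $f_i$ and strongly convex $F$, RC-GT matches the exponent of the lower bound within $O(\ell^4)$ on every oblivious schedule (Theorem 1). It uses no fixed root, topology, out-degree, link acknowledgement or delay bound. Its rate does not depend on data heterogeneity. A variant with longer packets matches the non-convex lower bound after a start-up period (Theorem 3).

3) **The price of a straggler.** Suppose the constants $L_i$ are equal and the other nodes stay connected. Up to logarithmic factors, one node may be $\sqrt n$ times slower than the rest at no cost, provided the condition number is at least $n$. In the non-convex case it may be $n$ times slower, apart from the start-up (Corollary 1).

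Optimality is claimed only for exact gradients. With stochastic gradients we prove geometric convergence to a neighborhood of the optimum, and we do not claim that its size is optimal. Unlike R-FAST, the method needs node identifiers and the constants $L_i$, and its geometric rate needs convex local functions.

## II. Related Work

### A. On Asynchronous Models

Classical lower bounds place a hard function on two distant groups of nodes in a fixed network [5], [6]. Even et al. [7] extend this to heterogeneous delays on undirected graphs. Woodworth et al. [8] describe parallel computation by a dependency graph, as we do, for a single shared objective.

The closest schedule-by-schedule result is Tyurin's [9], also attained by the asynchronous method of [10] under a stronger smoothness condition. It gives tight stochastic time complexities for arbitrary computation speeds and free communication. Only $F$ is assumed smooth in [9], so one worker may hold the entire difficulty, and every round pays for the slowest worker. Under the assumption of [1], where each $L_i$ is given, this is no longer necessary. Upper bounds involving the average inactivity of clients are known for a central server [11].

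### B. On Robustness

Running sums protect gradient tracking and push-sum against losses, provided every link keeps delivering [1], [2], [4]. Push-Pull reduces the required topology to two trees with a common root [3], although it can lose linear speedup on time-varying graphs [13]. PULM [12] converges exactly on time-varying digraphs without out-degrees, using identifiers and a header of length $n$. It assumes uniform connectivity, and its bound can be exponential in the connectivity window. None of these works matches a lower bound on each individual multi-hop schedule.

Several of our tools are borrowed:

- The optimization step combines Katyusha's negative momentum [17] with nested variance reduction [18].
- The summation routine uses linear network coding [14], [15] and corrects residuals in the spirit of $p$-adic lifting [16].
- Lemma 2 adapts the standard deletion of a maximal non-expanding set [19].
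- The hard instances are non-uniform versions of the chains in [20], [21].

## III. Preliminary

### A. Network Model

As in [1], a global counter $k=1,2,\dots$ numbers the activations and is unknown to the nodes. A *schedule* is a sequence $(i^k,\mathcal D^k)$ with $\mathcal D^k\subseteq\{1,\dots,k-1\}$. At iteration $k$, node $i^k$ reads the packets emitted at the iterations in $\mathcal D^k$, queries at most one gradient of $f_{i^k}$, and emits one packet. This covers directed and changing topologies, unbounded delays, losses, duplication and reordering.

Let $\prec$ be the transitive closure of the relation "$k<k'$, and $i^k=i^{k'}$ or $k\in\mathcal D^{k'}$". Node $u$ *reaches* node $v$ in an interval $I$ of iterations if there are $k\prec k'$ in $I$ with $i^k=u$ and $i^{k'}=v$. Thus $u$ reaches itself exactly when it is activated twice. Reaching composes across successive intervals.

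**Assumption 1 (On the schedule).** i) The schedule is fixed independently of the algorithm's random choices and of the samples. ii) For every $a$ there is $b$ such that every node reaches every node in $(a,b]$.

**Assumption 2 (Smoothness).** Each $\nabla f_i$ is $L_i$-Lipschitz with $L_i>0$, and $F^\star\triangleq\inf F>-\infty$.

**Assumption 3 (Bounded variance).** Each query uses a fresh sample and returns an unbiased gradient with variance at most $\sigma^2$.

We write

$$L=\sum_iL_i,\qquad\pi_i=\frac{L_i}L,\qquad\ell=\Big\lceil\log_2\frac1{\pi_{\min}}\Big\rceil,\qquad\Delta(x)=F(x)-F^\star.$$

The *weight* of a set of nodes is $\pi(A)=\sum_{i\in A}\pi_i$. Note that $n\le2^\ell\le2/\pi_{\min}$. When $F$ is $\mu$-strongly convex, we set $\kappa=L/\mu$ and assume $\kappa\ge2$.

All algorithms start at $0$. An algorithm is *zero-respecting* if its query at iteration $k'$ is supported on the union of the supports of the vectors $\nabla f_i(0)$ and of the gradients returned at iterations $k\prec k'$. Its output at $k'$ may also use the gradient returned at $k'$. Such an algorithm may be randomized, know the schedule, and send packets of any size. With exact gradients, R-FAST and both of our methods are zero-respecting.

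### B. The Clocks of a Schedule

**Definition 1.** The *cut weight* of an interval $I$ is

$$\beta(I)=\max\big\{\min(\pi(A),\pi(B)):\ \text{no node of }A\text{ reaches a node of }B\text{ in }I\big\}.$$

The sets may overlap or be empty. For a non-increasing function $\omega$ with $\omega(0)=\infty$, the associated *clock* at iteration $K$ is the minimum of $\sum_r\omega(\beta(I_r))$ over all partitions of $\{1,\dots,K\}$ into intervals $I_r$. We use two clocks:

$$\Gamma(K)\ \text{ for }\ \omega(\delta)=\ln\Big(1+\frac1{\sqrt{\kappa\delta}}\Big),\qquad\qquad\Lambda(K)\ \text{ for }\ \omega(\delta)=\frac1\delta.$$

A single iteration has cut weight $1$, and shrinking an interval cannot lower its cut weight. Hence both clocks are finite and non-decreasing. A nonzero cut weight is at least $\pi_{\min}$.

**Remark 1.** If Assumption 1 ii) fails, both clocks stay bounded. Our lower bounds, which do not use this assumption, then show that no zero-respecting algorithm has a worst-case error tending to zero.

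## IV. The Proposed RC-GT Algorithm

The method rests on three schemes.

i) **Random committees.** The computation is a sequence of *calls*. In each call, a *leader* drawn from $\pi$ obtains a sum of vectors held by a *committee*. The leader waits for its committee, but most committees are small and random, so they rarely contain a straggler.

ii) **Loss-tolerant summation.** Contributions travel along all available paths, and multiple counting is corrected afterwards. Only committee members take part in the correction, so a relay may go silent at any time.

iii) **Multi-level gradient tracking.** A committee of order $4^j$ draws is consulted once every $2^j$ steps.

Each member $i$ rounds its summand, independently and without bias, to the grid $h\mathbb Z^p$. It writes each resulting integer in base $2^\ell$, with digits carrying the sign of that integer. Let $d_i$ be the array of digits, padded with zeros as needed. The entries of $\sum_id_i$ are smaller than $2^{2\ell}$ in absolute value. It therefore suffices to compute this sum modulo $2^{2\ell+1}$, and all arithmetic on digits is done in that ring.

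A *bulletin* has a serial number. It contains the state of the optimization method, the current leader and committee, an accumulator $\Sigma$, and a residual $r_i$ for each member. A call starts with $\Sigma=0$ and all $r_i=1$.

A *row* attached to a bulletin is a pair $(a,\sum_ia_ir_id_i)$, whose second component is its payload. The row *covers* member $i$ if $a_i$ is odd. Sums of rows are rows. We write $|r|_2=2^{-\nu}$ if $2^\nu$ is the largest power of two dividing $r\ne0$, and $|0|_2=0$.

> **Algorithm 1: RC-GT (local view, one activation of node $i$)**
>
> **(S1) Read.** Among the stored and received packets, keep those with the latest bulletin and pool their rows.
>
> **(S2) Contribute.** If $i$ is a member and its summand for this call is incomplete, query the next gradient it needs. If the summand is now complete, add the row $(e_i,r_id_i)$ to the pool.
>
> **(S3) Compress.** Replace the pool by at most $\ell+1$ rows that cover the same members.
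>
> **(S4) Close a phase.** If $i$ is the leader and all members are covered, form a row $(a,\cdot)$ that covers at least half of the total mass $\sum_v|r_v|_2$. Add its payload to $\Sigma$ and set $r_v\leftarrow(1-a_v)r_v$ for every member $v$. If all residuals are zero, decode $\Sigma$, run Algorithm 2 up to its next call, and draw that call's leader and committee. In either case, issue a new bulletin with no rows.
>
> **(S5) Send.** Store and emit the bulletin and its rows.

All nodes know the first bulletin, whose leader is node $1$ and whose committee is the whole network. The last bulletin contains the answer. Each bulletin has at most one successor, because only its leader can issue one.

**From local view to global view.** Each call returns the exact sum of the rounded summands (Lemma 1), so the iterates do not depend on the schedule. They are described by Algorithm 2, with the parameters of Table I. The *level-$j$ periods* are the consecutive groups of $2^j$ steps, starting at step $1$.

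**Table I: Parameters**

| Parameter | Value |
|---|---|
| $J$ | $\lceil\ell/2\rceil$ |
| $\lambda_j$ | $2^{-j-1}$ for $0\le j<J$, and $\lambda_J=2^{-J}$ |
| $s_j$ | $12/\lambda_j^2=48\cdot4^j$ for $j<J$ |
| $\theta$ | $1/\sqrt{2\kappa}$ |
| $M$ | $\lceil2(J+2)/\theta\rceil$ |

> **Algorithm 2: RC-GT (global view, one stage started at $x^0$)**
>
> Set $\tilde x_j=\tilde w_j=x^0$ and $G_j=0$ for $0\le j\le J$. For $t=1,\dots,M$:
>
> **(S.1) Mix.** Let $\bar x=\sum_j\lambda_j\tilde x_j$, $\bar w=\sum_j\lambda_j\tilde w_j$ and $y^t=(1-\theta)\bar x+\theta\bar w$. Put $q_0=y^t$ and $q_j=\tilde x_j$ for $j\ge1$.
>
> **(S.2) Track.** If $t$ opens a level-$J$ period, recompute $G_J$ by a *full call*, in which every node contributes $\nabla f_i(q_J;\zeta_i)$. For each $j<J$ such that $t>1$ opens a level-$j$ period, recompute $G_j$ by a *sampled call*. Draw $s_j$ nodes independently from $\pi$. A node drawn $N_i>0$ times contributes
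> $$\frac{N_i}{s_j\pi_i}\big(\nabla f_i(q_j;\zeta_i)-\nabla f_i(q_{j+1};\zeta_i')\big).$$
>
> **(S.3) Descend.** Let $z^t=\sum_jG_j$, $w^t=\bar w-z^t/(2L\theta)$ and $x^t=(1-\theta)\bar x+\theta w^t$.
>
> **(S.4) Refresh.** For each $j$ whose period ends at $t$, replace $(\tilde x_j,\tilde w_j)$ by the average of the pairs $(x^{t'},w^{t'})$ over that period.
>
> Return $\frac1M\sum_{t=1}^Mx^t$, which starts the next stage.

**Remark 2.** A packet, like a node's memory, holds $O(\ell)$ vectors, $O(n\ell)$ integers of $O(\ell)$ bits, and counters. If the rounded summands have $b$ bits per entry, a payload has $O(b+\ell)$ bits per entry. The grid $h$ affects this word length but not the running time.

## V. Convergence Analysis

The constants $c,C>0$, and those hidden in $O(\cdot)$, are absolute.

**Sketch of Proofs.**

i) A call needs $O(\ell)$ round trips between its leader and its committee (Lemma 1).

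ii) Once the clock has advanced by $O(\ell\,\omega(\delta))$, two random nodes are connected with probability $1-O(\delta)$ (Lemma 2). A committee of $s$ draws therefore costs about $\sqrt{s/\kappa}$ clock units (Lemma 3).

iii) Acceleration survives with order $4^j$ draws every $2^j$ steps (Proposition 1). Each level thus costs about $1/\sqrt\kappa$ per step, and a stage has about $\sqrt\kappa$ steps.

iv) For the lower bounds, consecutive links of a chain are given to the groups that witness the cut weights (Lemma 4).

### A. Supporting Lemmas

**Lemma 1.** *Steps (S3) and (S4) can always be carried out. A call ends after at most $8\ell$ phases, and then $\Sigma=\sum_id_i$.*

*Proof.* Take a list of rows and nonnegative masses on the members they cover. Assign each member to the last row that covers it. Go through the rows in order, including or omitting each one so that at least half of the mass assigned to it has an odd coefficient in the running sum. Later rows do not change these parities. The final sum therefore covers at least half of the total mass.

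This gives the row in (S4). Repeating the construction with unit masses on the members not yet covered gives at most $\lfloor\log_2n\rfloor+1$ rows, as required in (S3).

Step (S4) preserves the identity $\Sigma+\sum_ir_id_i=\sum_id_i$. It never increases $|r_i|_2$, and at least halves it when $a_i$ is odd. Thus $\sum_i|r_i|_2$ shrinks by a factor $3/4$ in each phase. After $8\ell$ phases it is at most $2^\ell(3/4)^{8\ell}<2^{-2\ell}$. Since a nonzero residual has mass at least $2^{-2\ell}$, all residuals vanish. ∎

For $\delta\in(0,1]$, the *$\delta$-window* after iteration $a$ is the shortest interval $(a,b]$ with cut weight below $\delta$. It exists by Assumption 1. Splitting it into $(a,b-1]$ and $\{b\}$ shows that either clock advances across it by at most $\omega(\delta)+\omega(1)\le2\omega(\delta)$. If $\delta\le\pi_{\min}$, every node reaches every node in a $\delta$-window.

A *$\delta$-frame* consists of $\ell+1$ consecutive $\delta$-windows. It advances the clock by at most $4\ell\,\omega(\delta)$.

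**Lemma 2.** *Let $\delta\le1/6$. In any $\delta$-frame, every node outside some set of weight below $\delta$ reaches a set of weight above $1-\delta$. In particular, if $u,v\sim\pi$ are independent, then $u$ fails to reach $v$ with probability at most $2\delta$.*

**Lemma 3.** *Under Assumption 1 there are random iterations $0=a_0\le a_1\le\cdots$ such that call $m$ has ended by iteration $a_m$, and*

$$\mathbb E[\Gamma(a_m)-\Gamma(a_{m-1})]\le\begin{cases}C\ell^2\sqrt{s/\kappa}&\text{for a sampled call with }s\text{ draws},\\40\ell\,\omega(\pi_{\min})&\text{for a full call.}\end{cases}$$

*Proof of Lemmas 2 and 3.* See Appendix A. ∎

For the lower bounds, fix a partition $I_1,\dots,I_m$ of $\{1,\dots,K\}$. Let $A_r,B_r$ be sets attaining $\beta(I_r)$.

**Lemma 4.** *Let $g_1$ depend only on $x_1$. For $2\le e\le E$, let $g_e$ depend only on $(x_{e-1},x_e)$ and have zero gradient when both vanish. Let each $f_i$ be a linear combination of $\|x\|^2$ and of those $g_e$ with $i\in C_e$, where the $C_e$ are sets of nodes. Suppose that $1=e_0<e_1<\dots<e_m=E$ satisfy*

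$$e_r\ge e_{r-1}+2,\qquad C_{e_r-1}=A_r,\qquad C_{e_r}=B_r.$$

*Then, with exact gradients, every output of a zero-respecting algorithm up to iteration $K$ has $x_E=0$.*

*Proof.* We show by induction on $r$ that all gradients returned by the end of $I_r$ vanish in the coordinates $\ge e_r$. Put $e=e_r$. The gradients available before $I_r$, including those at $0$, vanish in the coordinates $\ge e-1$.

Suppose $k'\in I_r$ is the first iteration whose gradient has a nonzero coordinate $\ge e$. All queries up to $k'$ vanish in those coordinates. The nonzero coordinate must therefore come from $g_e$. Hence $i^{k'}\in B_r$, and the query at $k'$ has $x_{e-1}\ne0$.

Let $k$ be the earliest iteration with $k\prec k'$ whose gradient is nonzero in coordinate $e-1$. Then $k\in I_r$. By minimality and transitivity, its query has $x_{e-1}=x_e=0$. That coordinate of the gradient thus comes from $g_{e-1}$, so $i^k\in A_r$. A node of $A_r$ then reaches a node of $B_r$ in $I_r$, a contradiction. ∎

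### B. Strongly Convex: Geometric Convergence

**Proposition 1.** *Suppose Assumptions 2 and 3 hold, each $f_i$ is convex, and $F$ is $\mu$-strongly convex. A stage started at $x^0$ returns a point $x^+$ with*

$$\mathbb E\,\Delta(x^+)\le\frac12\Delta(x^0)+\frac{10n(\sigma^2+ph^2)}{\pi_{\min}\sqrt{\mu L}}.$$

*Proof.* See Appendix B. ∎

**Theorem 1 (Geometric convergence).** *Suppose Assumptions 1–3 hold, each $f_i$ is convex, and $F$ is $\mu$-strongly convex with $\kappa\ge2$. With $R\ge1$ stages, RC-GT delivers a common point $\hat x$ to all nodes by a random iteration $K_R$, where*

$$\mathbb E\,\Delta(\hat x)\le2^{-R}\Delta(0)+\frac{20n(\sigma^2+ph^2)}{\pi_{\min}\sqrt{\mu L}},\qquad\mathbb E\,\Gamma(K_R)\le C\ell^4R.$$

*Proof.* Iterating Proposition 1 gives the first bound.

For the second, note that $M=O(\ell\sqrt\kappa)$. A stage makes at most $M/2^j$ calls at each level $j<J$. By Lemma 3, their expected total cost is at most

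$$\sum_{j<J}\frac M{2^j}\,C\ell^2\sqrt{\frac{48\cdot4^j}\kappa}=O(\ell^4).$$

A stage also makes at most $1+M/2^J$ full calls. Since $\omega(\pi_{\min})\le\min\{\ell,\,2^J/\sqrt\kappa\}$, these cost $O(\ell^2)$ in total. After the last call, one $\pi_{\min}$-window delivers the answer to all nodes at a cost of at most $2\ell$. ∎

**Theorem 2 (Lower bound).** *Fix any schedule, any $K\ge1$, any positive $L_1,\dots,L_n$, and any $0<\mu\le L/2$. There are convex $L_i$-smooth quadratics $f_i$, in dimension at most $2K+1$, with $F$ $\mu$-strongly convex and $\Delta(0)>0$, for which the following holds. With exact gradients, every output $x$ of a zero-respecting algorithm, at any node and up to iteration $K$, satisfies*

$$\Delta(x)\ge e^{-32\Gamma(K)}\Delta(0).$$

*Proof.* See Appendix C. ∎

**Remark 3.** Let $\sigma=0$ and $\Gamma(K)\ge20C\ell^4R$. Two applications of Markov's inequality show that, with probability at least $0.9$, all nodes hold at iteration $K$ a point with gap at most $20\cdot2^{-R}\Delta(0)$, plus a rounding term that vanishes with $h$. The best exponent on the given schedule therefore lies between $c\,\Gamma(K)/\ell^4-O(1)$ and $32\,\Gamma(K)$. This compares accuracies at the same iteration. On an irregular schedule it need not translate into a ratio of running times.

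### C. Non-Convex: Sublinear Convergence

For non-convex objectives we use a *quorum variant* with exact gradients. It keeps the bulletins and random leaders. Instead of rows, nodes forward all individual summands they have seen for the current call, so a packet holds $O(n+\ell)$ vectors.

Take $J=\ell$ and $x^0=0$. At step $t=0,\dots,M-1$, put $q_j=x^{2^j\lfloor t/2^j\rfloor}$ and recompute $G_j$ whenever $2^j$ divides $t$:

- $G_J=\nabla F(q_J)$ is collected from all nodes.
- For $j<J$, $G_j$ is the sum of $\nabla f_i(q_j)-\nabla f_i(q_{j+1})$ over the nodes heard so far, taken as soon as their weight reaches $1-\alpha_j$, where $\alpha_j=2^{-j}/\ell$. At $t=0$ these terms are zero and need no call.

Then set $x^{t+1}=x^t-\frac1{2L}\sum_jG_j$. The answer $\hat x$ is a uniformly chosen iterate among $x^0,\dots,x^{M-1}$.

**Theorem 3 (Sublinear convergence).** *Consider exact gradients and problems that satisfy Assumption 2 with $\Delta(0)\le\Delta_0$.*

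*i) Under Assumption 1, the quorum variant with $M\ge1$ steps delivers $\hat x$ to all nodes by a random iteration $K_M$, where*

$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{4L\Delta_0}M,\qquad\mathbb E\,\Lambda(K_M)\le C\Big(\ell^4M+\frac1{\pi_{\min}}\Big).$$

*ii) For every schedule, every $K\ge1$ and all positive $L_i$ and $\Delta_0$, there is such a problem, in sufficiently high dimension, on which every output $x$ of a zero-respecting algorithm up to iteration $K$ satisfies*

$$\|\nabla F(x)\|^2\ge\frac{cL\Delta_0}{\Lambda(K)}.$$

*Proof.* See Appendix D. ∎

The two parts match within $O(\ell^4)$ once $M\ge1/\pi_{\min}$. The next corollary converts both clocks into iteration counts.

**Corollary 1.** *Suppose that, for every $\delta\in(0,1]$, each interval of at least $P\delta^{-\nu}$ iterations connects all ordered pairs of nodes outside an exceptional set of weight below $\delta$. This set may change from interval to interval. Under the hypotheses of Theorem 1 (first two cases) or Theorem 3 i) (last case):*

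- *if $\nu=0$, then $\mathbb EK_R=O(\ell^4P\sqrt\kappa\,R)$;*
- *if $\nu=1/2$, then $\mathbb EK_R=O(\ell^4P\sqrt{\kappa+1/\pi_{\min}}\,R)$;*
- *if $\nu=1$, then $\mathbb EK_M=O(P(\ell^4M+1/\pi_{\min}))$.*

*Proof.* An interval of cut weight $\delta>0$ has fewer than $P\delta^{-\nu}$ iterations, since otherwise both witnessing sets would contain a non-exceptional node. Use $\pi_{\min}\le\delta\le1$ and $\ln(1+x)\ge\min\{x,1\}\ln2$. In the three cases, respectively,

$$\Gamma(K)\ge\frac{K\ln2}{P\sqrt\kappa},\qquad\Gamma(K)\ge\frac{K\ln2}{P\sqrt{\kappa+1/\pi_{\min}}},\qquad\Lambda(K)\ge\frac KP.$$

Now apply the theorems. ∎

**Remark 4.** The assumptions of R-FAST give the case $\nu=0$ with $P=n(T+D)$. Indeed, the union of its two graphs is strongly connected, and each hop takes at most $T+D$ iterations.

The other two cases ignore the worst node. Let the $L_i$ be equal. Suppose all nodes but one connect in every $P$ iterations, and all nodes connect in every $\tau P$ iterations. Then the case $\nu=1/2$ applies for $\tau\le\sqrt n$, and the case $\nu=1$ applies for $\tau\le n$. The straggler need not be identified and may change over time. A method that hears from every node before each step can be slowed by the full factor $\tau$.

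## VI. Conclusion

For exact gradients and zero-respecting algorithms, the cost of asynchrony, packet loss and topology on an oblivious schedule is captured, up to logarithmic factors, by one clock for each of the two problem classes studied. The clock records how long groups of nodes stay cut off from one another and how much smoothness they hold. Randomized methods keep up with it without estimating it. We leave open the optimal noise term on each schedule, short packets in the non-convex case, and schedules that react to the algorithm's random choices.

## Appendix A: Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Let $N_t(X)$ be the set reached from $X$ in the $t$-th window of the frame. No node of $X$ reaches the complement of $N_t(X)$ in that window, so

$$\pi(X)\ge\delta\quad\Longrightarrow\quad\pi(N_t(X))>1-\delta.\tag{2}$$

Put $Z_{\ell+1}=\varnothing$. For $t=\ell+1,\dots,1$, let $Z_{t-1}$ be an inclusion-maximal set $X$ satisfying

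$$\pi(X)\le2\delta,\qquad\pi(N_t(X)\setminus Z_t)\le2\pi(X).$$

The empty set satisfies both conditions, so $Z_{t-1}$ exists. By backward induction, $\pi(Z_{t-1})<\delta$. Otherwise (2) would give

$$\pi(N_t(Z_{t-1})\setminus Z_t)>1-2\delta\ge4\delta\ge2\pi(Z_{t-1}).$$

Let $Y$ be nonempty and disjoint from $Z_{t-1}$, with $\pi(Y)<\delta$. By maximality, $Z_{t-1}\cup Y$ violates the second condition. Subtracting that condition for $Z_{t-1}$ yields

$$\pi(N_t(Y)\setminus Z_t)>2\pi(Y).$$

For $u\notin Z_0$, define $Y_0=\{u\}$ and $Y_t=N_t(Y_{t-1})\setminus Z_t$. The weight of $Y_t$ more than doubles as long as it is below $\delta$. Since $2^\ell\pi_{\min}\ge1$, it is at least $\delta$ for some $t\le\ell$. At least one window remains, and applying (2) in each remaining window proves the claim. ∎

**Proof of Lemma 3.** We construct $a_m$ together with a set $U_m$ of weight at least $1/2$. By iteration $a_m$, every node of $U_m$ will hold the bulletin issued at the end of call $m$, or a later one. The pair $(a_m,U_m)$ will depend only on the schedule and on the leaders and committees of the first $m$ calls. Initially $U_0$ is the whole network.

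Consider call $m$, with leader $u$. Say that an interval after $a_{m-1}$ is *good* if, within it:

- some node of $U_{m-1}$ reaches $u$;
- $u$ reaches every member, and every member reaches $u$;
- $u$ reaches a set of weight at least $1/2$.

*Progress in good intervals.* Bulletin numbers never decrease along $\prec$. Until a bulletin is superseded, coverage by its rows is also preserved along $\prec$.

Consider successive disjoint good intervals. Each of the following events occurs at the latest when stated. After the first interval, $u$ has the call's bulletin. In the second and third, every member is activated while holding it, and so completes its summand. The fourth closes the first phase. Each further phase takes two intervals, one outward and one back.

By Lemma 1, the call ends within $16\ell+2<20\ell$ good intervals. We let $U_m$ be the set reached by $u$ in good interval number $20\ell$.

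*Full calls.* Every $\pi_{\min}$-window is good. Taking $20\ell$ consecutive ones proves the second bound.

*Sampled calls.* Condition on the earlier leaders and committees. The frames after $a_{m-1}$ are then fixed, while $u$ and the $s$ draws are independent with law $\pi$. This is where obliviousness is used.

Let $\delta\le1/6$. The set $U_{m-1}$ contains a node outside the exceptional set of Lemma 2. Hence a $\delta$-frame fails to be good with probability at most $\delta+4s\delta+\delta\le6s\delta$. By Markov's inequality, with probability at least $1-12s\delta$, at least $20\ell$ of the $40\ell$ consecutive $\delta$-frames after $a_{m-1}$ are good.

Let $\delta_q=4^{-q}/(12s)$, and let $Q$ be the smallest $q\ge0$ for which this event occurs. Let $a_m$ be the end of the corresponding $40\ell$ frames. Since $\Pr[Q>q]\le4^{-q}$,

$$\mathbb E\,2^Q\le1+\sum_{q\ge1}2^q4^{1-q}=5.$$

Using $\omega(\delta)\le(\kappa\delta)^{-1/2}$, we obtain

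$$\mathbb E[\Gamma(a_m)-\Gamma(a_{m-1})]\le160\ell^2\,\mathbb E\,\omega(\delta_Q)\le800\ell^2\sqrt{12s/\kappa}.\qquad∎$$

## Appendix B: Proof of Proposition 1

Fix a step $t$ and drop its superscript. Let $x^\star$ be the minimizer of $F$, and put $\bar\sigma^2=\sigma^2+ph^2$. Define

$$\phi(\cdot)=F(y)+\langle\nabla F(y),\cdot-y\rangle,\qquad D_j=F(\tilde x_j)-\phi(\tilde x_j)\ge0.$$

Let $\xi_j=G_j-\nabla F(q_j)+\nabla F(q_{j+1})$ for $j<J$, and $\xi_J=G_J-\nabla F(q_J)$. Then $z=\nabla F(y)+\sum_j\xi_j$.

The periods are nested. Hence the points used by $G_j$, and also $\tilde w_j$, were fixed before $G_j$ was drawn and have not changed since. In the first period of a level $j<J$ we have $\xi_j=0$. Consequently

$$\mathbb E\langle\xi_j,\tilde w_j-x^\star\rangle=0.\tag{3}$$

**Bounding the tracking error.** A convex $L_i$-smooth function satisfies [20, Theorem 2.1.5]

$$\|\nabla f_i(q)-\nabla f_i(y)\|^2\le2L_i\big(f_i(q)-f_i(y)-\langle\nabla f_i(y),q-y\rangle\big).$$

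Passing through $y$ and summing over $i$ gives, for $j<J$,

$$\sum_i\frac1{\pi_i}\|\nabla f_i(q_j)-\nabla f_i(q_{j+1})\|^2\le4L(D_j+D_{j+1}).$$

The errors from sampling, from the oracle and from rounding are uncorrelated. Also $\mathbb E(N_i/(s_j\pi_i))^2\le1+1/(s_j\pi_i)$. Therefore $\mathbb E\|\xi_J\|^2\le n\bar\sigma^2$, and for $j<J$,

$$\mathbb E\|\xi_j\|^2\le\frac{4L}{s_j}\mathbb E(D_j+D_{j+1})+2n\bar\sigma^2\Big(1+\frac1{s_j\pi_{\min}}\Big).$$

We have $s_j=12/\lambda_j^2$, $\lambda_j\le2\lambda_{j+1}$, and $\sum_j1/\lambda_j\le3\cdot2^J\le6/\pi_{\min}$. It follows that

$$\sum_j\frac{\mathbb E\|\xi_j\|^2}{2L\lambda_j}\le\frac12\sum_j\lambda_j\mathbb ED_j+V,\qquad V\triangleq\frac{7n\bar\sigma^2}{L\pi_{\min}}.\tag{4}$$

**Bounding one step.** We have $x-y=\theta(w-\bar w)$, $\sum_j\lambda_j=1$ and $\phi(x^\star)\le F^\star$. Smoothness gives $F(x)\le\phi(x)+\frac L2\|x-y\|^2$. Since $\phi$ is affine,

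$$\Delta(x)\le(1-\theta)\sum_j\lambda_j\big(\Delta(\tilde x_j)-D_j\big)+\theta\langle\nabla F(y),w-x^\star\rangle+\frac{L\theta^2}2\sum_j\lambda_j\|w-\tilde w_j\|^2.$$

From $z=2L\theta\sum_j\lambda_j(\tilde w_j-w)$ we get

$$\theta\langle z,w-x^\star\rangle=L\theta^2\sum_j\lambda_j\big(\|\tilde w_j-x^\star\|^2-\|w-x^\star\|^2-\|w-\tilde w_j\|^2\big).$$

By Young's inequality,

$$-\theta\langle\xi_j,w-\tilde w_j\rangle\le\frac{L\theta^2\lambda_j}2\|w-\tilde w_j\|^2+\frac{\|\xi_j\|^2}{2L\lambda_j}.$$

Define the nonnegative convex function $\Psi(x,w)=(1-\theta)\Delta(x)+L\theta^2\|w-x^\star\|^2$. In the last three displays, the terms $\|w-\tilde w_j\|^2$ cancel. Taking expectations and using (3), (4) and $\theta\le1/2$ gives

$$\theta\,\mathbb E\Delta(x^t)+\mathbb E\Psi(x^t,w^t)\le\sum_j\lambda_j\mathbb E\Psi(\tilde x_j^t,\tilde w_j^t)+V,\tag{5}$$

where $(\tilde x_j^t,\tilde w_j^t)$ are the values used at step $t$.

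**Summing over the stage.** The first level-$j$ period contributes at most $2^j\Psi(x^0,x^0)$ to $\sum_t\Psi(\tilde x_j^t,\tilde w_j^t)$. By Jensen's inequality, each later period contributes at most the sum of $\Psi(x^t,w^t)$ over the preceding period.

Moreover, $\sum_j\lambda_j2^j=J/2+1$, and strong convexity gives $\Psi(x^0,x^0)\le2\Delta(x^0)$. Summing (5) over $t$ therefore yields

$$\theta\sum_{t=1}^M\mathbb E\Delta(x^t)\le(J+2)\Delta(x^0)+MV.$$

Divide by $\theta M\ge2(J+2)$, use the convexity of $F$, and note that $V/\theta\le10n\bar\sigma^2/(\pi_{\min}\sqrt{\mu L})$. ∎

## Appendix C: Proof of Theorem 2

Take a partition attaining $\Gamma(K)$, with cut weights $\beta_r>0$ and witnesses $A_r,B_r$ for $1\le r\le m$. Put $E=2m+1$, let $C_1$ be the whole network, and set

$$C_{2r}=A_r,\qquad C_{2r+1}=B_r,\qquad\rho_{2r}=\rho_{2r+1}=e^{-8\omega(\beta_r)}.$$

**The instance.** For $2\le e\le E$, let $\gamma_e=\frac{\rho_e}{1-\rho_e^2}$ and $\epsilon_e=\frac{1-\rho_e}{2(1+\rho_e)}$. Let $\epsilon_1=\epsilon_{E+1}=1/2$. Expanding the squares shows that

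$$\mathcal Q(v)\triangleq v_1^2+\sum_{e=2}^E\frac{(v_e-\rho_ev_{e-1})^2}{1-\rho_e^2}=\sum_{e=2}^E\gamma_e(v_e-v_{e-1})^2+\sum_{e=1}^E(\epsilon_e+\epsilon_{e+1})v_e^2.$$

Use the rescaled coordinates $v_e=x_e\sqrt{\mu/(\epsilon_e+\epsilon_{e+1})}$. Define $g_1=-v_1$, $g_e=\frac{\gamma_e}2(v_e-v_{e-1})^2$ for $e\ge2$, and

$$f_i(x)=\frac{\pi_i\mu}2\|x\|^2+\sum_{e:\,i\in C_e}\frac{\pi_i}{\pi(C_e)}g_e(x).$$

Each $f_i$ is convex, and $F=\frac12\mathcal Q(v)-v_1$ is $\mu$-strongly convex in $x$.

**Smoothness.** For $e\in\{2r,2r+1\}$,

$$\frac{1-\rho_e}{\sqrt{\rho_e}}\ge\rho_e^{-1/2}-1=\big(1+(\kappa\beta_r)^{-1/2}\big)^4-1\ge4(\kappa\beta_r)^{-1/2}.$$

Hence

$$\|\nabla^2g_e\|\le\frac{2\mu\gamma_e}{\epsilon_e}=\frac{4\mu\rho_e}{(1-\rho_e)^2}\le\frac{L\beta_r}4.$$

Since $\pi(C_e)\ge\beta_r$, each link contributes a Hessian of norm at most $L_i/4$ to $f_i$. Links of equal parity involve disjoint coordinates, and $\pi_i\mu\le L_i/2$. So $f_i$ is $L_i$-smooth.

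**The gap.** The minimizer has $v_1^\star=1$ and $v_e^\star=\rho_ev_{e-1}^\star$. Thus $\Delta(0)=1/2$, and $\Delta(x)=\frac12\mathcal Q(d)$ with $d=v-v^\star$. By Cauchy–Schwarz,

$$d_e^2\le d_{e-1}^2+\frac{(d_e-\rho_ed_{e-1})^2}{1-\rho_e^2},$$

so $d_E^2\le\mathcal Q(d)$. Lemma 4, with $e_r=2r+1$, shows that every output has $v_E=0$. Therefore

$$\Delta(x)\ge\frac12\prod_{e=2}^E\rho_e^2=e^{-32\Gamma(K)}\Delta(0).\qquad∎$$

## Appendix D: Proof of Theorem 3

**Bounding the gradient.** Let $z^t=\sum_jG_j$ and $S=\sum_t\|x^{t+1}-x^t\|^2$. The nodes omitted from $G_j$ have weight at most $\alpha_j$, so

$$\|z^t-\nabla F(x^t)\|\le L\sum_{j<\ell}\alpha_j\|q_j^t-q_{j+1}^t\|.$$

Within each aligned group of $2^{j+1}$ steps, the vector $q_j^t-q_{j+1}^t$ is zero during the first half. During the second half it equals the displacement over the first half. Hence $\sum_t\|q_j^t-q_{j+1}^t\|^2\le4^jS$. By Cauchy–Schwarz,

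$$\sum_t\|z^t-\nabla F(x^t)\|^2\le\ell L^2\sum_{j<\ell}\alpha_j^24^jS=L^2S.$$

Smoothness gives

$$F(x^{t+1})\le F(x^t)-\frac1{4L}\|\nabla F(x^t)\|^2-\frac L2\|x^{t+1}-x^t\|^2+\frac1{4L}\|z^t-\nabla F(x^t)\|^2.$$

Summing over $t$ yields $\sum_t\|\nabla F(x^t)\|^2\le4L\Delta_0$ on every run.

**Bounding the clock.** We construct $(a_m,U_m)$ as in Lemma 3. Consider a call with leader $u$ and tolerance $\alpha=\alpha_j$. Say that a node *fails* in a frame unless it both reaches $u$ and is reached by $u$ there. A frame is now good if some node of $U_{m-1}$ reaches $u$ and the failing nodes have weight at most $\alpha/3$.

By Lemma 2, the expected weight of the failing nodes is at most $4\delta$. So a $\delta$-frame is not good with probability at most $\delta+12\delta/\alpha\le13\delta/\alpha$.

Five consecutive good frames suffice. The first brings the bulletin to $u$. The nodes that fail in none of the next three have weight at least $1-\alpha$. Unless the call has already ended, they receive the bulletin, finish their two gradients, and deliver their summands. The fifth frame spreads the next bulletin to a set of weight at least $1/2$.

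Let $\delta_q=2^{-q}\alpha/65$, and let $Q$ be the smallest $q\ge0$ for which the five $\delta_q$-frames after $a_{m-1}$ are all good. Then $\Pr[Q>q]\le2^{-q}$. Also $Q\le\ell$, because $\delta_\ell\le\pi_{\min}$. Thus $\mathbb E2^Q\le1+2\ell$, and the expected cost of the call is at most

$$\mathbb E\,\frac{20\ell}{\delta_Q}=O(\ell^2/\alpha_j)=O(\ell^32^j).$$

There are at most $M/2^j$ calls at each level $j<\ell$, for a total of $O(\ell^4M)$. There are at most $1+M/2^\ell$ full calls, each needing at most five $\pi_{\min}$-windows. Together with the final delivery, they cost $O(M+1/\pi_{\min})$. This proves i).

**The lower bound.** Following [21], let $\psi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\varphi=2+\arctan$, and define

$$b(v,v')=\psi(-v)\varphi(-v')-\psi(v)\varphi(v').$$

Direct differentiation gives the following properties:

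- $|b|\le4$, and $\|\nabla^2b\|\le H$ for an absolute constant $H$.
- Both partial derivatives are non-positive, and both vanish when $v=0$.
- $\partial_{v'}b\le-1/2$ when $|v|\ge1$ and $|v'|\le1$.

Take a partition attaining $\Lambda(K)$, with cut weights $\beta_r$. We build a list of links with scales $\tau_e$. Start with one link of scale $1$. For each $r$, with $d_r=\lceil\log_2(1/\beta_r)\rceil$, append links of scales

$$1,\ 2,\ \dots,\ 2^{d_r},\ 2^{d_r}.$$

Give the last two to $A_r$ and $B_r$, in that order, and give all other links to the whole network. Then

$$\tau_{e-1}\ge\tau_e/2,\qquad\pi(C_e)\ge1/\tau_e,\qquad\sum_e\tau_e\le1+\sum_r\frac6{\beta_r}\le7\Lambda(K).$$

Let $c_0=1/(8H)$, and choose $\varsigma>0$ so that $56c_0L\varsigma^2\Lambda(K)=\Delta_0$. With $v_0=1$ and $v_e=x_e/(\tau_e\varsigma)$, set

$$g_e=c_0L\varsigma^2\tau_e\,b(v_{e-1},v_e),\qquad f_i=\sum_{e:\,i\in C_e}\frac{\pi_i}{\pi(C_e)}g_e.$$

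We have $\|\nabla^2g_e\|\le4c_0HL/\tau_e=L/(2\tau_e)$. Splitting the links by parity shows that $f_i$ is $L_i$-smooth. Also $\Delta(0)\le8c_0L\varsigma^2\sum_e\tau_e\le\Delta_0$.

By Lemma 4, the last coordinate of every output $x$ is zero. Let $e\ge1$ be the first index with $|v_e|<1$. Then $|v_{e-1}|\ge1$, so $\partial F/\partial x_e\le-c_0L\varsigma/2$. Hence

$$\|\nabla F(x)\|^2\ge\frac{c_0^2L^2\varsigma^2}4=\frac{c_0L\Delta_0}{224\,\Lambda(K)},$$

which proves ii). ∎
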